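# The Value of Foresight in Dynamic Influence Maximization Games Over Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic influence maximization game of Bastopcu, Etesami and Başar, in which budget-constrained influencers compete over $K$ campaigns with i.i.d. opinions and durations. This game has been studied when all influencers know the future realizations (*offline*) and when none does (*online*). We ask what happens when an offline influencer meets an online one that watches its investments. First, we let two influencers see $\ell_1$ and $\ell_2$ campaigns ahead. For almost every pair of budget rates, we show that the total reward the first influencer can secure is
$$KV-\frac{\kappa_1}{2}\log\frac{K}{\ell_1}+\frac{\kappa_2}{2}\log\frac{K}{\ell_2}+O(1).$$
Here $V$ is the value of the averaged game, and $-\kappa_1\le 0\le\kappa_2$ are the eigenvalues of the Hessian of $V$ times the covariance of equilibrium spending. The better informed influencer acts on one component of its knowledge and conceals the other, while its rival learns about the future from its spending. Then, we consider any number of influencers with budgets large enough that everyone invests in every individual. In this case foresight is worth only $O(1)$: an online influencer secures its offline equilibrium reward up to a constant, even if all its rivals are offline and collude. This fails by order $\log K$ if it does not watch them.

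## I. Introduction

Competing campaigns rarely know equally much about their future audiences. A party with a large polling operation may know in advance whom it will address, while a smaller rival finds out on arrival. The informed party can spread its budget better. However, its spending is visible. If it starts to save, the rival can infer that expensive audiences lie ahead and change its own plan. Thus, foresight cannot be used without being partly given away.

Bastopcu, Etesami and Başar [1] introduced a budgeted influence game with an offline and an online version. In each version, all influencers know equally much about the future. In this work, we let the two kinds of influencer play each other. Our goal is to determine what it is worth to be the offline influencer when the rival is watching.

### A. Related Works

Reference [1] shows that the offline game has a unique Nash equilibrium. For two online influencers running dual mirror descent [2], it bounds the gap to the total offline rewards by $O(\sqrt K)$. For a single decision maker, logarithmic bounds on the cost of being online are known under smoothness conditions and are attained by re-solving an averaged problem [3]–[5]. There is then no rival to learn from or hide from.

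Among budgeted games, Anbarcı, Cingiz and Ismail [6] show that proportional spending is subgame perfect in sequential Blotto contests with commonly known prizes. Fikioris, Sivan and Tardos construct learners that hold an adaptive opponent to a budgeted Stackelberg value, up to $O(K^{2/3})$ in auctions [7] and $O(\sqrt K)$ in general finite games [8]. Their learners need less prior knowledge than ours, but their opponents have no foresight.

The tension between using and revealing information goes back to Aumann and Maschler [9]. De Angelis, Hobson and Palczewski [10] recently solved a stopping game in which one player foresees the exit point of a Brownian motion. To our knowledge, the value of unequal foresight has not been determined for a budgeted allocation game.

We borrow three ideas besides re-solving. Charging each decision against the hindsight value follows the compensated coupling of Vera and Banerjee [11]. Disclosing only the favorable eigendirections of a quadratic form is the optimal rule in Tamura's Gaussian disclosure problem [12]. Our learning rule is analyzed with Zinkevich's moving-comparator argument [13].

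### B. Contributions and Organization

- In Section III, we give an investment algorithm driven by forecasts and bound its performance against an arbitrary rival, up to an additive constant.
- In Section IV, we determine the value of the two-influencer game up to $O(1)$, uniformly over both lookaheads. When both influencers are online, this identifies the exact logarithmic gap between the online and offline games, where [1] gives $O(\sqrt K)$.
- In Section V, we show that foresight is worth $O(1)$ for any number of influencers when all individuals are contested, and that observing the rivals is necessary for this.
- In Section VI, we compute the constants exactly in three examples.

## II. System Model and Problem Formulation

There are $m$ influencers, $n$ individuals and $K$ campaigns. Each campaign has an opinion matrix $x$ with $\sum_jx_{ij}=1$ and a duration $T$. Opinions follow the DeGroot dynamics with Laplacian $L$, which gives the individuals the weights $\rho=\mathbf 1^\top e^{-LT}$. Since $e^{-LT}$ is stochastic with a positive diagonal, $\rho_i>0$ and $\sum_i\rho_i=n$. We call $\omega=(x,\rho)$ the *type* of the campaign. The types $\omega_1,\dots,\omega_K$ are i.i.d. from a known distribution with finite support, and we assume $0<x_{ij}<1$.

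In each campaign the influencers move simultaneously. Influencer $j$ invests $b_{ij}\in[0,\bar b_j]$ in individual $i$ and receives
$$\sum_{i=1}^n\rho_i\,\frac{x_{ij}+b_{ij}}{1+\sum_{l=1}^m b_{il}}.\tag{1}$$
Its total investment may never exceed $\alpha_jK$, where $0<\alpha_j<n\bar b_j$. The rewards of one campaign sum to $n$.

We add one ingredient to this model of [1]. Influencer $j$ has a commonly known *lookahead* $\ell_j\in\{1,\dots,K\}$: in campaign $k$, it knows the types of all campaigns up to $k+\ell_j-1$. Thus $\ell_j=1$ is the online case and $\ell_j=K$ is the offline case. As in [1], an influencer observes its summands in (1) after each campaign, and these reveal its rivals' total investment. Influencers may randomize privately.

For $m=2$, we write $a,b$ for the two investment vectors, $|a|=\sum_ia_i$, and $u_\omega(a,b)$ for the reward of influencer 1. Influencer 1 maximizes the expectation of $U=\sum_ku_{\omega_k}(a_k,b_k)$, and influencer 2 minimizes it. The *averaged game* has the value
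$$V(\alpha)=\max_{\mathbb E|a_\omega|\le\alpha_1}\ \min_{\mathbb E|b_\omega|\le\alpha_2}\mathbb E\,u_\omega(a_\omega,b_\omega).$$

For a price vector $\pi\in\mathbb R^2$, define $\mathcal L_\omega(a,b;\pi)=u_\omega(a,b)-\pi_1|a|-\pi_2|b|$. Since $0<x_{ij}<1$, this function is strongly concave in $a$ and strongly convex in $b$ on the feasible boxes. It therefore has a unique saddle point $(a_\omega(\pi),b_\omega(\pi))$, whose value we denote by $\phi_\omega(\pi)$. For some $\mu>0$ and all $\omega,\pi,a,b$, we have
$$\mathcal L_\omega(a,b_\omega(\pi);\pi)+\mu\|a-a_\omega(\pi)\|_1^2\le\phi_\omega(\pi)\le\mathcal L_\omega(a_\omega(\pi),b;\pi)-\mu\|b-b_\omega(\pi)\|_1^2.\tag{2}$$
Let $c_\omega(\pi)=(|a_\omega(\pi)|,|b_\omega(\pi)|)$ be the spending vector, and let $\bar c=\mathbb E\,c_\omega$.

**Definition 1.** The budget rates $\alpha$ are *regular* if $\alpha=\bar c(\pi^*)$ for some $\pi^*$ such that $\pi_1^*>0>\pi_2^*$, the saddle points are $C^2$ near $\pi^*$, and $\nabla\bar c(\pi^*)$ is invertible.

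For regular $\alpha$ and small $y\in\mathbb R^2$, we define $\pi(y)$ near $\pi^*$ by $\bar c(\pi(y))=\alpha+y$.

**Lemma 1.** *Almost every $\alpha$ is regular. If $\alpha$ is regular, then for small $y$,*
$$V(\alpha+y)=\mathbb E\,\phi_\omega(\pi(y))+\pi(y)^\top(\alpha+y),\qquad\nabla V(\alpha+y)=\pi(y).\tag{3}$$
*In particular, $V$ is $C^3$ near $\alpha$. Its Hessian $H=\nabla^2V(\alpha)$ satisfies $H_{11}<0<H_{22}$.*

**Proof:** Let $(a,b)$ and $(a',b')$ be the saddle points for type $\omega$ at $\pi$ and $\pi'$. Adding the inequalities (2) at the two prices gives
$$(\pi_2-\pi_2')(|b|-|b'|)-(\pi_1-\pi_1')(|a|-|a'|)\ge2\mu\big(\|a-a'\|_1^2+\|b-b'\|_1^2\big).\tag{4}$$
Hence the saddle points are Lipschitz in $\pi$, and the envelope theorem gives $\nabla\phi_\omega=-c_\omega$.

The averaged game has a saddle point by the minimax theorem. Marginal rewards are positive and $\alpha_j<n\bar b_j$, so both budgets bind with positive multipliers $\theta_1,\theta_2$. The KKT conditions give $\alpha=\bar c(\theta_1,-\theta_2)$. The saddle points are semialgebraic functions of $\pi$, so they are smooth outside a closed null set [14]. The image of this set under the Lipschitz map $\bar c$ is null. On its complement, the critical values of $\bar c$ form a null set by Sard's theorem. Every other $\alpha$ is regular.

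For regular $\alpha$, averaging (2) shows that the saddle points at $\pi(y)$ solve the averaged game with budgets $\alpha+y$. This gives the first identity in (3), and differentiation gives the second. Finally, we average (4) at the prices $\pi(y),\pi^*$ and let $y\to0$ along each axis. This yields $H_{11}\le-2\mu$ and $H_{22}\ge2\mu$. ∎

For regular $\alpha$, we define
$$q(y)=\tfrac12y^\top Hy,\qquad\xi(\omega)=\alpha-c_\omega(\pi^*),\qquad\Sigma=\mathbb E\,\xi\xi^\top.$$
The centered vector $\xi(\omega)$ is what the two influencers save, relative to their budget rates, in a campaign of type $\omega$. The matrix $H\Sigma$ has the same eigenvalues as $\Sigma^{1/2}H\Sigma^{1/2}$, and $\det H<0$. We may therefore write these eigenvalues as
$$-\kappa_1\le0\le\kappa_2 .$$

Throughout, $C$ and $O(\cdot)$ denote constants that depend only on the type distribution, the caps and the budget rates.

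## III. Investment Strategy Based on Forecasts

In this section, $m=2$, $\alpha$ is regular, and we take the side of influencer 2.

We group the campaigns into blocks that are numbered backward in time. Let $R=\lfloor\sqrt K\rfloor$, $K_R=K$, and $K_r=r^2$ for $0\le r<R$. Block $r$ starts when $K_r$ campaigns remain and contains $N_r=K_r-K_{r-1}$ campaigns. The sequence $N_r$ is increasing, and $r\le N_r\le4r$.

Let $B_r\in\mathbb R^2$ be the remaining budgets at the start of block $r$, and let $y_r=B_r/K_r-\alpha$. Let $\Xi_r$ be the sum of $\xi(\omega_k)$ over block $r$, and put
$$Z_r=\Xi_1+\dots+\Xi_r,\qquad g_r=Z_{r-1}/K_r .$$
Thus $g_r$ is the total saving in the blocks still to come, per remaining campaign. Algorithm 1 re-solves the averaged game using a forecast $f_r$ of $g_r$.

**Algorithm 1 (Re-solving with forecasts).**

1. **Parameters:** a large integer $r_0$, and a rule that produces a forecast $f_r\in\mathbb R^2$ with $\|f_r\|\le r^{-0.9}$ at the start of every block $r$.
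2. **For** $r=R,R-1,\dots$, as long as $r>r_0$ and $\|y_r\|\le r^{-0.4}$:
   - Set $p_r=y_r+f_r$.
   - Invest $b_k=b_{\omega_k}(\pi(p_r))$ in each campaign $k$ of block $r$.
   - Record the rival's excess spending $\delta_r=\frac1{N_r}\sum_{k\in\text{block }r}\big(|a_k|-|a_{\omega_k}(\pi(p_r))|\big)$.
3. **Final phase:** let $\tau$ be the block at which the loop stops. In all remaining campaigns, invest $b_{\omega_k}(\pi(y_\tau))$, scaled down to the remaining budget when necessary. Set $\delta_r=0$ for $r\le\tau$.

Write the spending vector of block $r$ as $N_r(\alpha+d_r)$. Then
$$K_{r-1}y_{r-1}=K_ry_r-N_rd_r,\qquad y_R=0,\tag{5}$$
so $\|y_{r-1}-y_r\|\le C/r$ for $r>\tau$. Hence, for large $r_0$, we have $\|y_\tau\|\le2\tau^{-0.4}$, all prices in the algorithm are defined and satisfy (3), and the investments in Step 2 are affordable. We fix such an $r_0$. We may assume $R>r_0$, since bounded $K$ can be absorbed into $C$.

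**Theorem 1.** *Let $\epsilon_r=g_r-f_r$. For every forecast rule and every feasible behavior of influencer 1, which may depend on the whole future, Algorithm 1 satisfies*
$$\mathbb EU\le KV(\alpha)+\sum_{r=1}^RJ_r+C,\qquad J_r=N_r\,\mathbb E\Big[q(\epsilon_r)-\delta_r(H\epsilon_r)_1-\frac\mu2\delta_r^2\Big].\tag{6}$$

**Proof:** We argue along each sample path. Let $X\ge1$ be the smallest number such that, for all $r\le R$:

- the empirical type distribution of block $r$ is within $Xr^{-0.45}$ of the true one;
- the empirical type distribution of blocks $1,\dots,r$ together is within $Xr^{-0.9}$ of the true one;
- $\big\|\sum_{l>r}\Xi_l/K_{l-1}\big\|\le Xr^{-0.9}$.

By Hoeffding's inequality, for every finite $P$ these three deviations have $L^P$ norms $O(r^{-1/2})$, $O(1/r)$ and $O(1/r)$. Thus $\mathbb EX^P\le1+C_P\sum_rr^{-0.05P}$, and every moment of $X$ is bounded uniformly in $K$.

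Let $\Delta=\sum_rN_r\delta_r^2$. We call a quantity *negligible* if its absolute value is at most $CX^C(1+\Delta)^{23/24}$. By Young's inequality, its expectation is then at most $\varepsilon\,\mathbb E\Delta+C_\varepsilon$ for every $\varepsilon>0$.

*Step 1: The remaining budgets.* Let $r>\tau$ and $e_1=(1,0)$. The function $\omega\mapsto c_\omega(\pi(p_r))-c_\omega(\pi^*)$ has mean $p_r$ and size $O(\|p_r\|)$. Therefore
$$d_r=p_r+\delta_re_1-\Xi_r/N_r+h_r,\qquad\|h_r\|\le CXr^{-0.45}\|p_r\|.\tag{7}$$
By (5),
$$y_{r-1}-y_r=\big(\Xi_r-N_r(f_r+h_r+\delta_re_1)\big)/K_{r-1}.$$
Since $\|p_r\|\le2r^{-0.4}$, we have $\|f_r+h_r\|\le CXr^{-0.85}$. Summing from $R$ and applying Cauchy–Schwarz to the $\delta$ terms gives
$$\|y_r\|\le C\big(Xr^{-0.85}+\sqrt\Delta/r\big),\qquad r\ge\tau.\tag{8}$$
If $\tau>r_0$, then $\|y_\tau\|>\tau^{-0.4}$, so (8) implies $\tau^{0.45}\le CX$ or $\tau^{1.2}\le C\Delta$. Hence $X^2\tau^{1.1}$ is negligible.

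For $r>\tau$, put
$$s_r=\|y_r\|+Xr^{-0.85},\qquad\mathcal E_r=X^2r^{0.6}s_r(s_r+|\delta_r|).$$
We have $\|p_r\|\le s_r$. Moreover, $s_r\le2Xr^{-0.4}$ and $s_r\le CXr^{-0.85}\sqrt{1+\Delta}$. Multiplying these two bounds with exponents $1/6$ and $11/6$ gives
$$s_r^2\le CX^2r^{-1.625}(1+\Delta)^{11/12}.$$
Together with $\sum r^{0.6}s_r|\delta_r|\le\sqrt\Delta\,(\sum r^{0.2}s_r^2)^{1/2}$, this shows that $\sum_{r>\tau}\mathcal E_r$ is negligible.

*Step 2: The reward in one block.* Let $r>\tau$ and $\pi=\pi(p_r)$, and define
$$G_r=\sum_{k\in\text{block }r}\big[\mathcal L_{\omega_k}(a_k,b_k;\pi^*)-\phi_{\omega_k}(\pi^*)\big].$$
The first inequality in (2) and Jensen's inequality give
$$G_r\le\sum_{k\in\text{block }r}F_{\omega_k}+N_r\delta_r(\pi_1-\pi_1^*)-\mu N_r\delta_r^2,$$
where $F_\omega=\phi_\omega(\pi)-\phi_\omega(\pi^*)+(\pi-\pi^*)^\top c_\omega(\pi)$. Since $\nabla\phi_\omega=-c_\omega$, we have $F_\omega=O(\|p_r\|^2)$. By (3), the mean of $F_\omega$ under the type distribution is
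$$V(\alpha+p_r)-V(\alpha)-\pi^{*\top}p_r=q(p_r)+O(\|p_r\|^3).$$
Also, $\pi_1-\pi_1^*=(Hp_r)_1+O(\|p_r\|^2)$. Consequently,
$$G_r\le N_r\,q(p_r+\delta_re_1)-N_r\big(\mu+q(e_1)\big)\delta_r^2+O(\mathcal E_r).\tag{9}$$

*Step 3: Comparison with hindsight.* Put $z_r=y_r+Z_r/K_r$. For $r>\tau$, put $D_r=p_r+\delta_re_1+h_r$. By (5) and (7), $K_rz_r=K_{r-1}z_{r-1}+N_rD_r$. Since $q$ is quadratic,
$$N_rq(D_r)=K_rq(z_r)-K_{r-1}q(z_{r-1})+\nu_r\,q(D_r-z_r),\qquad\nu_r=\frac{N_rK_r}{K_{r-1}}.$$
As $\|z_r\|\le Cs_r$, deleting $h_r$ from both occurrences of $D_r$ costs $O(\mathcal E_r)$. We have $p_r-z_r=-\epsilon_r'$, where $\epsilon_r'=\epsilon_r+\Xi_r/K_r$. Using $\nu_r\ge N_r$ and $q(e_1)<0$, we obtain from (9)
$$G_r\le K_rq(z_r)-K_{r-1}q(z_{r-1})+\nu_r\big[q(\epsilon_r')-\delta_r(H\epsilon_r')_1\big]-\mu N_r\delta_r^2+O(\mathcal E_r).\tag{10}$$
Now $\nu_r-N_r=O(1)$, $\|\epsilon_r\|\le CXr^{-0.9}$ and $\|\epsilon_r'-\epsilon_r\|\le CXr^{-1.45}$. Replacing $(\nu_r,\epsilon_r')$ by $(N_r,\epsilon_r)$ in (10) thus costs $O(X^2r^{-1.35}+Xr^{-0.45}|\delta_r|)$. These costs sum to $O(X^2+X\sqrt\Delta)$, which is negligible.

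*Step 4: The final phase.* The unscaled investments total $B_{\tau,2}+O(X\tau^{1.1})$. Since $u_\omega$ is Lipschitz, scaling them down changes the reward by $O(X\tau^{1.1})$. Influencer 1 spends at most $B_{\tau,1}$, and its price is positive. By (2) and (3), its reward in the last $K_\tau$ campaigns is at most $K_\tau V(\alpha+y_\tau)+O(X\tau^{1.1})$. By Taylor expansion and the definition of $X$, this bound equals
$$\sum_{k>K-K_\tau}\phi_{\omega_k}(\pi^*)+\pi^{*\top}B_\tau+K_\tau q(z_\tau)+O(X^2\tau^{1.1}).\tag{11}$$

We now add (10) over $r>\tau$ to (11). The spending before the final phase is $K\alpha-B_\tau$. Hence, up to a negligible term, $U$ is at most
$$\sum_{k=1}^K\phi_{\omega_k}(\pi^*)+K\pi^{*\top}\alpha+Kq(Z_R/K)+\sum_{r>\tau}N_r\big[q(\epsilon_r)-\delta_r(H\epsilon_r)_1\big]-\mu\Delta.$$
Extending the last sum to all $r\ge1$ costs $O(X^2\tau^{0.2})$, which is negligible. The first three terms have expectation $KV(\alpha)+\frac12\operatorname{tr}(H\Sigma)$. The negligible terms have expectation at most $\frac\mu2\mathbb E\Delta+C$. This proves (6). ∎

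**Remark 1.** The form $q$ in (6) is indefinite. A forecast error that both influencers share therefore hurts influencer 2 in some directions and helps it in others.

## IV. The Value of Foresight in the Two-Influencer Game

In this section, we choose the forecasts. We first split the savings $\xi$ into a component that influencer 2 would like to be public and a component that it would like to remain unknown.

**Lemma 2.** *We can write $\xi(\omega)=\chi(\omega)v+\psi(\omega)w$, where $\mathbb E\chi=\mathbb E\psi=\mathbb E\chi\psi=0$, $\|w\|=1$, and*
$$v^\top Hw=0,\quad q(w)\le0,\quad(Hw)_1<0,\quad2q(v)\,\mathbb E\chi^2=\kappa_2,\quad2q(w)\,\mathbb E\psi^2=-\kappa_1.$$

**Proof:** If $\Sigma$ is invertible, orthogonally diagonalizing $\Sigma^{1/2}H\Sigma^{1/2}$ gives a matrix $A$ with $AA^\top=\Sigma$ and $A^\top HA=\operatorname{diag}(\kappa_2,-\kappa_1)$. Let $v,w$ be its columns, and let $(\chi,\psi)=A^{-1}\xi$.

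Otherwise, $\xi=\zeta e$ for a fixed unit vector $e$ and a centered scalar $\zeta$, and the eigenvalues of $H\Sigma$ are $0$ and $2q(e)\mathbb E\zeta^2$. If $q(e)\le0$, take $w=e$, $\psi=\zeta$, $v=0$ and $\chi=0$. If $q(e)>0$, take $v=e$, $\chi=\zeta$, $\psi=0$ and any $w\ne0$ with $v^\top Hw=0$. Then $q(w)<0$, because $\det H<0$.

Finally, since $q(e_1)<0$ and $\det H<0$, the form $q$ is positive on every nonzero vector that is $H$-orthogonal to $e_1$. Hence $(Hw)_1\ne0$ in all cases. Rescaling $w$ and $\psi$ gives the required sign and norm. ∎

Although $\chi$ and $\psi$ are uncorrelated, they need not be independent. An exact sum of values of $\chi$ can even reveal how often each type occurs. The next lemma shows that added noise prevents this leak.

**Lemma 3.** *If $\Gamma$ is an independent standard Gaussian and $\sigma\ge1$, then $\big\|\mathbb E[\psi\mid\chi+\sigma\Gamma]\big\|_{L^2}\le C\sigma^{-2}$.*

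**Proof:** Let $\Lambda(s)=\exp(\chi s/\sigma-\chi^2/(2\sigma^2))$. The variable $\chi/\sigma+\Gamma$ has density $\mathbb E\Lambda(s)\ge e^{-C(1+|s|)}$ with respect to the standard Gaussian law. Given that it equals $s$, the conditional mean of $\psi$ is $\mathbb E[\psi\Lambda(s)]/\mathbb E\Lambda(s)$.

Since $\chi$ is bounded, $\Lambda(s)=1+\chi s/\sigma+O(\sigma^{-2}e^{C|s|})$. As $\mathbb E\psi=\mathbb E\chi\psi=0$, we get $\mathbb E[\psi\Lambda(s)]=O(\sigma^{-2}e^{C|s|})$. The squared norm in the statement is the Gaussian integral of $\mathbb E[\psi\Lambda(s)]^2/\mathbb E\Lambda(s)$, which is $O(\sigma^{-4})$. ∎

**Theorem 2.** *Let $m=2$, let $\alpha$ be regular, and define*
$$W(\ell_1,\ell_2)=KV(\alpha)-\frac{\kappa_1}2\log\frac K{\ell_1}+\frac{\kappa_2}2\log\frac K{\ell_2}.\tag{12}$$
*There is a constant $C$ such that the following holds for all $K,\ell_1,\ell_2$. Influencer 1 has a strategy that guarantees $\mathbb EU\ge W(\ell_1,\ell_2)-C$, and influencer 2 has a strategy that guarantees $\mathbb EU\le W(\ell_1,\ell_2)+C$.*

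**Proof:** Exchanging the influencers replaces $U$ by $nK-U$ and exchanges $\kappa_1$ and $\kappa_2$. It therefore suffices to prove the guarantee for influencer 2.

Using Lemma 2, write $g_r=g_r^++g_r^-$, where $g_r^+$ collects the terms $\chi v$ and $g_r^-$ collects the terms $\psi w$. With $\lambda_r=N_rK_{r-1}/(2K_r^2)$, we have
$$N_r\,\mathbb Eq(g_r^+)=\kappa_2\lambda_r,\qquad N_r\,\mathbb Eq(g_r^-)=-\kappa_1\lambda_r,\qquad\sum_{r=1}^R|\lambda_r-1/r|\le C.\tag{13}$$
Let $[\,\cdot\,]_r$ denote the projection of a scalar or vector onto the centered ball of radius $r^{-0.9}$. If $\|Y\|_{L^P}\le C_P/r$ for every $P$, as is the case for $g_r$, then Markov's inequality for a high moment gives
$$\|Y-[Y]_r\|_{L^2}\le Cr^{-3}.\tag{14}$$

Put $r_j=\lfloor\sqrt{\ell_j}\rfloor$ for $j=1,2$. At the start of any block $r<r_j$, influencer $j$ knows all remaining types. Influencer 2 runs Algorithm 1 with a forecast rule that depends on the range of $r$. In ranges (a) and (c), we use the following bound, which is obtained by completing the square in $\delta_r$. If $\delta_r$ is measurable with respect to a $\sigma$-field $\mathcal F_r$, then
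$$J_r\le N_r\,\mathbb Eq(\epsilon_r)+CN_r\big\|\mathbb E[\epsilon_r\mid\mathcal F_r]\big\|_{L^2}^2.\tag{15}$$

*(a) Early blocks: $r\ge\max(r_1,r_2)$.* We take $f_r=0$. Call a campaign *seen* if influencer 1 knows its type when it makes its last move in block $r$. Let $\mathcal F_r$ be generated by the seen types and the private randomness of influencer 1. All play through block $r$ is $\mathcal F_r$-measurable.

Fewer than $\ell_1$ seen campaigns enter $g_r$, so $\|\mathbb E[g_r\mid\mathcal F_r]\|_{L^2}^2\le C\ell_1r^{-4}$. Since $q(g_r)=q(g_r^+)+q(g_r^-)$, (13) and (15) give
$$J_r\le(\kappa_2-\kappa_1)\lambda_r+C\ell_1r^{-3}.\tag{16}$$

*(b) Learning from the rival: $r_2\le r<r_1$.* Let $\beta=-(Hw)_1>0$ and $\eta=\mu/\beta$. We take
$$f_r=\varphi_rw,\qquad\varphi_{r_1-1}=0,\qquad\varphi_{r-1}=[\varphi_r+\eta\delta_r]_{r-1}\quad(r\ge2).\tag{17}$$
Since $g_r^--f_r$ is a multiple of $w$, Lemma 2 gives $q(\epsilon_r)\le q(g_r^+)$. Put $\gamma_r=[-(Hg_r)_1/\beta]_r$. As $\delta_r$ is bounded, (14) yields
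$$J_r\le\kappa_2\lambda_r+N_r\,\mathbb E\Big[\beta\delta_r(\gamma_r-\varphi_r)-\frac\mu2\delta_r^2\Big]+Cr^{-2}.$$

The bracket vanishes for $r=1$, because $\delta_1=0$. For $r\ge2$, the point $\gamma_r$ lies in the interval onto which (17) projects. Hence $(\gamma_r-\varphi_{r-1})^2\le(\gamma_r-\varphi_r-\eta\delta_r)^2$. With $Q_r=(\gamma_r-\varphi_r)^2$, this implies
$$\beta\delta_r(\gamma_r-\varphi_r)-\frac\mu2\delta_r^2\le\frac\beta{2\eta}\big[Q_r-(\gamma_r-\varphi_{r-1})^2\big]\le\frac\beta{2\eta}(Q_r-Q_{r-1})+Cr^{-0.9}|\gamma_r-\gamma_{r-1}|.$$

We multiply by $N_r$ and sum over the range. Since $N_r\ge N_{r-1}$, the terms $N_r(Q_r-Q_{r-1})$ sum to at most $N_{r_1-1}\gamma_{r_1-1}^2$, which has bounded expectation. Furthermore,
$$g_r-g_{r-1}=\Xi_{r-1}/K_r+Z_{r-2}(1/K_r-1/K_{r-1})$$
has $L^2$ norm $O(r^{-3/2})$, and by (14) so does $\gamma_r-\gamma_{r-1}$. The remaining terms thus have total expectation at most $C\sum_rr^{-1.4}$. We conclude that
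$$\sum_{r_2\le r<r_1}J_r\le\kappa_2\sum_{r_2\le r<r_1}\lambda_r+C.\tag{18}$$

*(c) Hiding from the rival: $r_1\le r<r_2$.* For $t\ge0$, let $I_t$ be the set of campaigns in blocks $l<r_2$ with $2^t\le l<2^{t+1}$, so that $|I_t|\le4^{t+1}$. Influencer 2 privately draws independent standard Gaussians $\Gamma_t$ and sets
$$S_t=\sum_{k\in I_t}\chi(\omega_k)+4^{t/3}\Gamma_t,\qquad f_r=\Big[g_r^++\frac v{K_r}\sum_{t:\,2^t\le r}4^{t/3}\Gamma_t\Big]_r.$$
By (14), $\|\epsilon_r-g_r^-\|_{L^2}\le Cr^{-4/3}$.

Let $\mathcal F_r$ be generated by the seen types, the private randomness of influencer 1, and all the $S_t$. The forecast $f_r$ is a function of $\sum_{2^t\le r}S_t$ and the types in blocks $l\ge r$. Hence all play through block $r$ is again $\mathcal F_r$-measurable.

Consider a campaign $k\in I_t$ that is not seen. Then $\mathcal F_r$ is contained in the $\sigma$-field generated by $\chi(\omega_k)+4^{t/3}\Gamma_t$ and by variables independent of $(\omega_k,\Gamma_t)$. Lemma 3 gives
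$$\big\|\mathbb E[\psi(\omega_k)\mid\mathcal F_r]\big\|_{L^2}\le C\,4^{-2t/3}.$$
The unseen campaigns therefore contribute at most $Cr^{-2}\sum_{2^t\le r}4^{t/3}\le Cr^{-4/3}$ to the $L^2$ norm of $\mathbb E[g_r^-\mid\mathcal F_r]$. The seen campaigns contribute at most $C\sqrt{\ell_1}\,r^{-2}$. Since $\|g_r^-\|_{L^2}\le C/r$, (13) and (15) give
$$J_r\le-\kappa_1\lambda_r+Cr^{-4/3}+C\ell_1r^{-3}.\tag{19}$$

*(d) Late blocks: $r<\min(r_1,r_2)$.* We take $f_r=[g_r]_r$. Then $J_r\le Cr^{-2}$ by (14).

Finally, $\sum_{r\ge r_1}\ell_1r^{-3}\le C$. Adding (16), (18), (19) and the bound in (d), we obtain
$$\sum_{r=1}^RJ_r\le\kappa_2\sum_{r=r_2}^R\lambda_r-\kappa_1\sum_{r=r_1}^R\lambda_r+C.$$
By (13), $\sum_{r=r_j}^R\lambda_r=\frac12\log(K/\ell_j)+O(1)$. Theorem 1 completes the proof. ∎

When both influencers are offline, each can play its part of the saddle point of the realized static game. The value is then the expected reward at the offline equilibrium of [1], and by Theorem 2 it equals $KV(\alpha)+O(1)$. This gives the following corollary.

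**Corollary 1.** *For regular $\alpha$, the reward that influencer 1 can secure exceeds its expected offline equilibrium reward by the following amounts, up to $O(1)$.*

| | Influencer 2 offline | Influencer 2 online |
|---|---|---|
| **Influencer 1 offline** | $0$ | $\frac12\kappa_2\log K$ |
| **Influencer 1 online** | $-\frac12\kappa_1\log K$ | $\frac12\operatorname{tr}(H\Sigma)\log K$ |

**Remark 2.** By (12), full foresight is worth $\frac12\kappa_j\log K+O(1)$ to influencer $j$, however far its rival can see. Since $\kappa_1\kappa_2=|\det H|\det\Sigma$, both constants are positive exactly when $\Sigma$ is invertible.

## V. Multiplayer Game with Contested Individuals

In this section, we allow any $m\ge2$. Define
$$M_j=\alpha_j+\mathbb E\sum_ix_{ij},\qquad M=\sum_jM_j=n+\sum_j\alpha_j .$$
We call the game *contested* if, for all types and all $i,j$,
$$0<\rho_iM_j/n-x_{ij}<\bar b_j.\tag{20}$$
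On any network, this holds when the budget rates are large enough and the caps do not bind. It corresponds to the interior case in which [1] obtains closed-form investments.

**Theorem 3.** *In a contested game, every influencer $j$ has a deterministic online strategy with expected reward at least $nKM_j/M-C$, even if all its rivals are offline and pool their budgets.*

**Proof:** By (1), the reward of influencer $j$ depends on its rivals only through their total investments. We merge them into one influencer by adding their opinions, budgets and caps, which preserves (20). Thus we may assume $m=2$ and $j=2$.

Consider the investments $b_{il}=\rho_iM_l/n-x_{il}$ for $l=1,2$. They give $1+b_{i1}+b_{i2}=\rho_iM/n$, and they satisfy the first-order conditions of $\mathcal L_\omega$ at
$$\pi=(nM_2/M^2,\,-nM_1/M^2).$$
By (20), they stay interior when $(M_1,M_2)$ is perturbed. The map $(M_1,M_2)\mapsto\pi$ has the smooth inverse $\pi\mapsto n(-\pi_2,\pi_1)/(\pi_1-\pi_2)^2$, and $\bar c$ differs from $(M_1,M_2)$ by a constant. Hence $\alpha$ is regular, and $V=nM_1/(M_1+M_2)$ near $\alpha$.

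In every campaign these investments total $M-n$, so $\xi$ is always a multiple of $(1,-1)$. Since $V$ is affine in that direction, $\operatorname{tr}(H\Sigma)=\det(H\Sigma)=0$, and thus $\kappa_1=\kappa_2=0$. We now apply Theorem 2 with $\ell_1=K$ and $\ell_2=1$. Only the deterministic rules (a) and (b) are used. ∎

**Corollary 2.** *In a contested game with arbitrary lookaheads, the strategies of Theorem 3 form an $O(1/K)$-Nash equilibrium for the average rewards, even against deviations by coalitions. Moreover, every Nash equilibrium, including the offline equilibrium of [1], gives influencer $j$ the expected total reward $nKM_j/M+O(1)$.*

**Proof:** The rewards always sum to $nK$, and the $m$ guarantees sum to $nK-mC$. Influencers outside a deviating coalition keep their guarantees, so the coalition gains at most $mC$ in total. In a Nash equilibrium, every influencer receives at least its guarantee, and therefore at most $mC$ more. ∎

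**Remark 3.** In Corollary 2, the other influencers keep their strategies and thus react to a deviation. The $O(1/\sqrt K)$-equilibrium notion of [1] instead freezes their realized investments, so the two notions differ. Our strategies use the type distribution, but they need neither the rivals' separate budgets and multipliers nor a central authority.

Next, we show that Theorem 3 depends on watching the rivals. We call an online strategy *blind* if its investments depend only on past and current types and on private randomness.

**Theorem 4.** *Let $m=2$ and let $\alpha$ be regular. An offline influencer 2 has a strategy such that, against every blind strategy of influencer 1,*
$$\mathbb EU\le KV(\alpha)-\frac\mu6\,\Sigma_{11}\log K+C.$$

**Proof:** Influencer 2 runs Algorithm 1 with $f_r=[g_r]_r$ in every block. By (6) and (14),
$$\mathbb EU\le KV(\alpha)-\frac\mu2\,\mathbb E\Delta+C.$$
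For every $r$, let $Y_r$ be the first coordinate of $d_r+\Xi_r/N_r-y_r$. It depends only on the types and on the spending of influencer 1 in blocks $l\ge r$. Since influencer 1 is blind, $Y_r$ is independent of $f_r$.

For $r>\tau$, (7) gives $Y_r-f_{r,1}=\delta_r+h_{r,1}$. As $|f_{r,1}|\le r^{-0.9}$, it follows that
$$\sum_{r=1}^RN_r\big([Y_r]_r-f_{r,1}\big)^2\le2\Delta+2\sum_{r>\tau}N_r\|h_r\|^2+C\tau^{0.2}.$$
The last two terms are negligible by Step 1 of the proof of Theorem 1. Hence the right side has expectation at most $3\,\mathbb E\Delta+C$. By independence, (13) and (14), the left side has expectation at least
$$\sum_rN_r\operatorname{Var}(f_{r,1})\ge2\Sigma_{11}\sum_r\lambda_r-C\ge\Sigma_{11}\log K-C.$$
Thus $\mathbb E\Delta\ge\frac13\Sigma_{11}\log K-C$, which proves the claim. ∎

In a contested game, $\Sigma_{11}=\operatorname{Var}(\sum_ix_{i1})$. Whenever the total opinion is random, a blind influencer therefore loses at least order $\log K$, while one that uses rule (17) loses only $O(1)$.

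## VI. Numerical Results

In this section, we evaluate the constants in closed form. We take any undirected network, so that $\rho_i=1$. The opinions $x_{i1}$ are independent and uniform on $\{0.2,0.5,0.8\}$, as in the two-influencer experiment of [1]. The caps equal $1$, and $\alpha_1=\alpha_2$.

By symmetry, $\pi^*=(\theta,-\theta)$. The KKT conditions give two kinds of investment:

- If influencer $j$ alone invests in individual $i$, it invests $b=\sqrt{(1-x_{ij})/\theta}-1$. The derivative in its own multiplier is $-(1+b)/(2\theta)$.
- If both invest, influencer $j$ invests $1/(4\theta)-x_{ij}$. The derivative in its own multiplier is $-1/(4\theta^2)$.

The cross derivatives vanish at equal multipliers. Hence $H=(\nabla\bar c)^{-1}=\operatorname{diag}(-h,h)$ for some $h>0$, and $\kappa_1=\kappa_2=h\sqrt{\det\Sigma}$. In each row below, strict complementarity holds and $\alpha$ is regular.

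| $\alpha_j/n$ | $\theta$ | Investments at $x_{ij}=0.2,\,0.5,\,0.8$ | $nh$ | $(\Sigma_{11},\Sigma_{12})/n$ | $h\Sigma_{11}$ | $\kappa_j$ |
|---|---|---|---|---|---|---|
| $1/15$ | $5/9$ | $1/5,\ 0,\ 0$ | $25/9$ | $(2,-1)/225$ | $2/81\approx0.025$ | $\sqrt3/81\approx0.021$ |
| $7/54$ | $9/20$ | $1/3,\ 1/18,\ 0$ | $243/220$ | $(31,-23)/1458$ | $31/1320\approx0.023$ | $\sqrt3/110\approx0.016$ |
| $1/2$ | $1/4$ | $4/5,\ 1/2,\ 1/5$ | $1/4$ | $(3,-3)/50$ | $3/200=0.015$ | $0$ |

The column $h\Sigma_{11}$ is the constant one would predict by treating each influencer as a single decision maker. In the first row, the two influencers never invest in the same individual in the averaged equilibrium. Even so, foresight is worth only $\sqrt3/2$ of that prediction, because the spending of one influencer tells the other about its own future needs. The third row is contested, and there the logarithmic gain disappears.

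## VII. Conclusion and Future Directions

In this work, we studied influence maximization games between influencers who see different distances into the future. For two influencers, we determined the value up to an additive constant and showed that each eigenvalue of $H\Sigma$ prices the foresight of one influencer. For any number of influencers in a contested game, we showed that watching the rivals' spending replaces foresight up to a constant.

Our results assume a known type distribution and opinions strictly between $0$ and $1$. Theorem 2 also excludes a null set of budget rates, where $V$ need not be twice differentiable and where the answer remains open. Another direction is the game with $m\ge3$ outside the contested case. There the individual guarantees need not add up to the total reward, so the value of foresight may depend on which equilibrium is played.
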